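# What Does It Cost to Conform? Circuit Size Bounds for Logistic Regression with Uniform Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformant learning handles missing features by fitting a tractable joint distribution whose class posterior equals a given classifier. We ask how large this model must be to fit the features as well, when they are $n$ independent fair bits. Fix the number of classes $K$, consider logistic regressions whose weight vectors have Euclidean norm at most $\Lambda\ge1$, and let $R=\min\{\Lambda,(n\Lambda)^{1/3},n^{2/3}\}$. We show that the worst-case size of a conformant probabilistic circuit (smooth, decomposable, with nonnegative parameters) lies between $R^{K-1}/n$ and $nR^{K-1}$, up to logarithmic factors. This holds for every fixed total variation error strictly between 0 and 1. The size is therefore $n^{K/2+O(1)}$ for weights in $[-1,1]$ and $n^{2K/3+O(1)}$ for unrestricted weights. The lower bound is unconditional. In contrast, nearly linear size suffices if the classifier only has to be approximated on average. We also show that, already for two classes, a conformant mixture of naive Bayes models can need $2^{n-o(n)}$ components.

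## 1 Introduction

When some inputs of a classifier are missing, one can average its output over their possible values. Khosravi et al. (2019a) call this average the expected prediction, and show that it is hard to compute even for logistic regression. Their remedy is *conformant learning*: among the tractable joint distributions whose posterior is exactly the classifier, choose the one that best fits the features. Expected predictions then become marginal queries. They carry this out for naive Bayes, with two or more classes.

The resulting expectations are taken under the learned feature distribution, so it matters how close that distribution can get to the true one. The natural improvement is to replace naive Bayes by a mixture, a latent tree, or a general probabilistic circuit. These models have enough capacity for many feature distributions. It is less clear how much of that capacity survives the conformance constraint.

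We study this question for uniformly distributed features. Here a linear-size model can fit the features, and another linear-size model can conform. Any further cost comes from doing both at once.

We first show that mixtures of naive Bayes models can need almost one component per input. We then determine the worst-case cost for general circuits, for every fixed number of classes and every bound on the weights, to within a factor $n^2$ and logarithms. Each additional class contributes a factor $R$, which passes through three regimes as the weights grow. With ten classes and weights in $[-1,1]$, for example, the cost lies between roughly $n^{3.5}$ and $n^{5.5}$. No bound polynomial in both $n$ and $K$ is possible. Lastly, we examine two relaxations of conformance: one leaves the lower bound intact and the other removes it.

## 2 The Conformant Modeling Task

We encode features as $\mathbf x\in\{-1,1\}^n$ and write $U$ for their uniform distribution. A logistic regression with classes $0,\dots,K-1$ is given by

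$$\mathcal F_k(\mathbf x)=\frac{e^{\ell_k(\mathbf x)}}{\sum_j e^{\ell_j(\mathbf x)}},\qquad \ell_k(\mathbf x)=w_{k,0}+\mathbf w_k\cdot\mathbf x .$$

It has *norm at most* $\Lambda$ if $\|\mathbf w_k\|_2\le\Lambda$ for all $k$. The biases are unrestricted.

Throughout, $K\ge2$ and $\varepsilon\in(0,1)$ are fixed, $n$ is sufficiently large, $d=K-1$ and $\lambda=\lceil\log_2n\rceil$. Implicit constants depend only on $K$ and $\varepsilon$. The notations $\tilde O$ and $\tilde\Omega$ also hide constant powers of $\lambda$. We write $\|\cdot\|$ for the maximum norm and $\mathrm{TV}$ for total variation distance.

**Definition 1** (Khosravi et al., 2019a). A distribution $P(\mathbf X,C)$ *conforms* with $\mathcal F$ if $P(\mathbf x,k)=P(\mathbf x)\mathcal F_k(\mathbf x)$ for all $\mathbf x$ and $k$.

**Definition 2.** A *circuit* is a rooted directed acyclic graph whose leaves are indicators of a value of one variable. Its other gates are sums with nonnegative weights and binary products. The *scope* $S(g)$ of a gate is the set of variables below it. The inputs of a sum must have equal scopes (smoothness), and those of a product must have disjoint scopes (decomposability). The *size* is the number of gates and edges.

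These are the standard conditions for linear-time marginals (Choi et al., 2020). We require neither determinism nor a fixed way of splitting the variables.

**Example 1.** The distribution $P(\mathbf x,k)\propto e^{\ell_k(\mathbf x)}$ is a conformant naive Bayes model. For $\mathcal F=\operatorname{sigmoid}(\sum_ix_i)$, with logits $\pm\frac12\sum_i x_i$, it mixes two sequences of biased coins. It typically generates inputs with $|\sum_ix_i|=\Theta(n)$, which almost never occur under $U$.

Adding mixture components does little to repair this. Proofs not given in the main text are in Appendix A.

**Proposition 1.** *Suppose a mixture $P$ of naive Bayes models conforms with $\operatorname{sigmoid}(\sum_ix_i)$ and $\mathrm{TV}(P(\mathbf X),U)\le1-\varepsilon$. Then it has at least $2^{n-O(n^{7/8})}$ components.*

Deep circuits do much better, and our main theorem says how much.

**Theorem 1.** *Let $\Lambda\ge1$ and $R=\min\{\Lambda,(n\Lambda)^{1/3},n^{2/3}\}$.*

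*(a) There is a $K$-class logistic regression of norm at most $\Lambda$ for which every conformant circuit $P$ with $\mathrm{TV}(P(\mathbf X),U)\le1-\varepsilon$ has size $\tilde\Omega(R^{K-1}/n)$.*

*(b) Every $K$-class logistic regression of norm at most $\Lambda$ has a strictly positive conformant circuit $P$ of size $\tilde O(nR^{K-1})$ with $\mathrm{TV}(P(\mathbf X),U)\le\varepsilon$.*

| Norm bound | Worst-case size, up to $n^{\pm1}$ and logarithms |
|---|---|
| $1\le\Lambda\le\sqrt n$ | $\Lambda^{K-1}$ |
| $\sqrt n\le\Lambda\le n$ | $(n\Lambda)^{(K-1)/3}$ |
| $\Lambda\ge n$ | $n^{2(K-1)/3}$ |

The classifier in (a) has random weights. For $\Lambda=\sqrt n$ they lie in $[-1,1]$.

## 3 Conformant Circuits as Adding Machines

This section sets up the lower bound. The idea is that the gates of a conformant circuit must record partial sums of the logits, and must do so far more precisely than classification alone requires.

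Draw $\mathbf a_1,\dots,\mathbf a_n$ independently and uniformly from the grid $\Gamma=\{-1,-1+\frac1n,\dots,1\}^d$. Write $A_S(\mathbf x)=\sum_{i\in S}\mathbf a_ix_i$. For $\Lambda\le n$, the hard classifier is

$$\ell_0=0,\qquad(\ell_1,\dots,\ell_d)=\beta A_{[n]},\qquad\beta=\Lambda/\sqrt n.\tag{1}$$

All of its long partial sums are hard to guess, however the features are grouped.

**Lemma 1.** *With probability $1-o(1)$, the following holds for all $S\subseteq[n]$ with $m=|S|\ge\lambda^4$, all $\mathbf y\in\mathbb R^d$ and all $\delta\ge1/n$:*

$$U\big(\|A_S-\mathbf y\|\le\delta\big)\le\tilde O\Big(\frac nm\Big(\frac{\delta}{\sqrt m}\Big)^d\Big).$$

Now take a circuit for a distribution $G$ over the features. After deleting zero gates and rescaling weights, each gate computes a distribution on its scope. To sample from $G$, start at the root, follow both inputs of each product, and follow one input of each sum, chosen according to the weights. By decomposability no gate is visited twice. The visited gates form a *tree* whose leaves spell out the sample $\mathbf x$.

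Give each gate a fixed vector $M(g)\in\mathbb R^d$, its estimate of the partial sum on its scope, and let $E(g)$ be the error of this estimate:

$$M(g)_k=\frac1\beta\ln\mathbb E_{\mathbf x\sim g}\,e^{\beta A_{S(g)}(\mathbf x)_k},\qquad E(g)=A_{S(g)}(\mathbf x)-M(g).$$

The estimate is exact at visited leaves and additive at products. List the visited gates in depth-first order. If the $j$-th is a sum gate $g$ that chooses $h$, put $\mathbf u_j=\beta(M(h)-M(g))$. Otherwise put $\mathbf u_j=0$. The definition of $M$ and induction on the tree give

$$\mathbb E\big[e^{u_{j,k}}\mid\text{earlier choices}\big]=1,\qquad\beta E(g)=\sum_{j\text{ in the subtree at }g}\mathbf u_j.\tag{2}$$

Conformance will bound the total of the $\mathbf u_j$ from below. The next lemma turns this single bound into control of many local errors. Write $u(I)=\sum_{j\in I}u_j$.

**Lemma 2.** *Let $u_1,\dots,u_N$, with $N\ge2$, be adapted real random variables on a finite probability space, with $\mathbb E[e^{u_j}\mid\text{past}]=1$. Let $L\ge1$ and $\eta\in(0,1)$. With probability at least $1-\eta$, either $u([N])<-L$, or for every $r\ge1$ and all disjoint intervals $I_1,\dots,I_r$,*

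$$\sum_{i}|u(I_i)|\le C_\eta\big(L+\sqrt{rL}\,\log N\big).$$

**Definition 3.** Let $Z$ be a set of visited gates. For $g\in Z$, let $h_1,h_2,\dots$ be the highest members of $Z$ strictly below $g$. The *piece* of $g$ has feature set $S(g)\setminus\bigcup_iS(h_i)$, estimate $M(g)-\sum_iM(h_i)$, and error $\|E(g)-\sum_iE(h_i)\|$.

Different pieces have disjoint feature sets, so their partial sums are independent under $U$. Naming a few gates therefore predicts many independent sums. By Lemma 1, this can succeed on a constant fraction of inputs only if there are many gates to choose from.

Which gates to name depends on the tree. If it branches often, each named product gate predicts two sums. If it consists of long paths, we use two scales. Small steps force each gate to have many close neighbors, and large steps force there to be many separate neighborhoods. Appendix A.4 carries out this count.

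## 4 Building Conformant Circuits

In this section we prove Theorem 1(b). Multiplying a circuit by the exponential of an affine function only reweights its leaves and its root. So for any circuits $G_0,\dots,G_{K-1}$ over the features, not all zero,

$$P(\mathbf x,k)\propto\sum_cG_c(\mathbf x)\,e^{\ell_k(\mathbf x)-\ell_c(\mathbf x)}\tag{3}$$

is a conformant circuit of size $O(\sum_c|G_c|)$. Its unnormalized feature marginal is $\sum_cG_c/\mathcal F_c$. We will make $G_c/\mathcal F_c$ close to $U\mathcal F_c$ in $L^1$. The difficulty is that dividing by $\mathcal F_c$ amplifies mistakes exponentially.

**Large weights.** Put $\eta=\varepsilon/(2K^2)$ and $\gamma=\eta/3$. For each pair $c\ne k$, place in a set $H$ the $\lceil\eta^{-2}\rceil$ features with the largest absolute weights in $z_{ck}=\ell_k-\ell_c$. Let $\sigma_{ck}\le2\Lambda$ be the Euclidean norm of the weights of $z_{ck}$ outside $H$. Then

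$$U(|z_{ck}|<\gamma\sigma_{ck})\le\eta.\tag{4}$$

To see this, assume $\sigma_{ck}>0$. Erdős (1945) showed that a random signed sum with $h$ coefficients of magnitude at least $a$ falls in any open interval of length $2a$ with probability at most $h^{-1/2}$. This gives (4) if all weights selected for the pair have magnitude at least $\gamma\sigma_{ck}$. Otherwise, all weights outside $H$ have magnitude below $\gamma\sigma_{ck}$. By the Berry–Esseen theorem, their normalized signed sum is within Kolmogorov distance $\gamma$ of a standard normal. The probability in (4) is then at most $3\gamma$.

**Rounded sums.** Give each feature $i\notin H$ the mass

$$\mu_i=\frac1n+\sum_{c\ne k:\ \sigma_{ck}>0}\frac{(w_{k,i}-w_{c,i})^2}{\sigma_{ck}^2}.$$

The total mass is $O(1)$. Sort these features by increasing mass and cut them into consecutive blocks of between $B$ and $2B$ features. Take $B=1$ if $\Lambda\le\sqrt n$, and $B=\lceil n/R\rceil$ otherwise.

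Fix $c$ and drop it from the subscripts of $z$ and $\sigma$. We compute a random estimate $\hat{\mathbf z}$ of $\mathbf z=(z_k)_{k\ne c}$. Within a block, add the features one at a time in sorted order. Combine the blocks in a balanced binary tree. Finally, add the biases and the features in $H$ exactly.

Round after each addition within a block, and at every node of the balanced tree, including its leaves. Coordinate $k$ is rounded at random, without bias, to an adjacent multiple of

$$\delta=\lambda^{-2}\sigma_k\max\{m,\sqrt{m/\Lambda}\}.\tag{5}$$

Here $m=\mu_i$ just after adding feature $i$, and at a node of the balanced tree $m$ is the mass below that node. Coordinates with $\sigma_k=0$ need no rounding. If a partial sum covers mass $\bar m$, the values $m$ of all the roundings inside it total $O(\lambda\bar m)$.

Let $|\theta|\le2$. A rounding error $\zeta$ has conditional mean zero and $|\zeta|\le\delta$. By Hoeffding's lemma and $\sigma_k\le2\Lambda$, conditionally on the past,

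$$\ln\mathbb E e^{\theta\zeta}\le\min\{2\delta,2\delta^2\}\le4\lambda^{-2}\sigma_km.$$

Hence, for some $\alpha=O(1/\lambda)$ and *every* input,

$$\mathbb E\big[e^{\theta(\hat z_k-z_k)}\mid\mathbf x\big]\le e^{\alpha\sigma_k}\qquad(|\theta|\le2).\tag{6}$$

Declare an *overflow* if a rounded partial sum covering mass $\bar m$ exceeds $\lambda\sigma_k\sqrt{\bar m}$ in magnitude in some coordinate $k$. The squared weights in this sum total at most $\sigma_k^2\bar m$, and so do the squared grid steps. By Azuma's inequality, overflow has probability at most $ne^{-\Omega(\lambda^2)}=o(1)$ when $\mathbf x\sim U$.

**The circuit.** Call $k$ *large* if $\sigma_k\ge\sqrt\lambda$ and *small* otherwise. *Accept* if there is no overflow and $\hat z_k\le-\gamma\sigma_k/2$ for every large $k$. Define

$$D(\mathbf z)=1+\sum_{k\text{ small}}e^{z_k},\qquad V=\frac{\mathbf 1[\text{accept}]}{D(\hat{\mathbf z})},\qquad W=\frac{V}{D(\hat{\mathbf z})},\qquad G_c(\mathbf x)=U(\mathbf x)\,\mathbb E[W\mid\mathbf x].$$

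Use one sum gate for each rounding point and each value that does not overflow. It computes the probability of reaching that value without overflow, as a function of the features below. Each pair of input values needs one product gate and leads to at most $2^d$ output values. At the root, combine the final values with the $O(1)$ assignments to $H$, using the weights $2^{-n}W$.

By (5), each coordinate takes $\tilde O\big(\sqrt{(\bar m/m)\min\{1/m,\Lambda\}}\big)$ values at a rounding point.

- Within a block, $\bar m\le2Bm$ and $m\ge1/n$. A step costs $\tilde O\big((B\min\{n,\Lambda\})^{d/2}\big)$.
- In the balanced tree, $\bar m=m\ge B/n$. Combining two children costs $\tilde O\big(\min\{n/B,\Lambda\}^d\big)$.

For our choice of $B$ both costs are $\tilde O(R^d)$. Thus $G_c$ has size $\tilde O(nR^d)$.

**Accuracy.** Expectations are now over $\mathbf x\sim U$ and the rounding. Let $\Delta$ be the largest $|\hat z_k-z_k|$ over small $k$, or zero if there are none. Since $(e^{|y|}-1)^2\le e^{2y}+e^{-2y}-2$, (6) gives $\mathbb E[e^\Delta-1]=o(1)$.

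By (4), (6) and Markov's inequality, the following all hold with probability at least $1-d\eta-o(1)$. There is no overflow, $\Delta=o(1)$, and every large $k$ has $|z_k|\ge\gamma\sigma_k$ and $|\hat z_k-z_k|\le\gamma\sigma_k/2$. On this event, if some large $z_k$ is positive, then $V=0$ and $\mathcal F_c=o(1)$. Otherwise we accept, and both $V$ and $\mathcal F_c$ equal $1/D(\mathbf z)+o(1)$. Both always lie in $[0,1]$, so

$$\mathbb E|V-\mathcal F_c|\le d\eta+o(1).\tag{7}$$

Next, $W/\mathcal F_c=WD(\mathbf z)+\sum_{k\text{ large}}We^{z_k}$. The first term differs from $V$ by at most $e^\Delta-1$. For large $k$, the acceptance rule and (6) give

$$\mathbb E[We^{z_k}]\le e^{-\gamma\sigma_k/2}\,\mathbb E e^{z_k-\hat z_k}\le e^{-(\gamma/2-\alpha)\sigma_k}=o(1).$$

Therefore $\|G_c/\mathcal F_c-U\mathcal F_c\|_1\le d\eta+o(1)$. Summing over $c$, the unnormalized marginal of (3) is within $Kd\eta+o(1)<\varepsilon$ of $U$ in $L^1$. Normalization at most doubles this distance, so $\mathrm{TV}(P(\mathbf X),U)<\varepsilon$. Adding a sufficiently small constant to $G_0$ makes $P$ strictly positive. This proves Theorem 1(b). ∎

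## 5 Case Study: Approximate Conformance

One might hope to escape the lower bound by letting the log-odds be slightly wrong. This fails even when the permitted error is as large as a typical logit.

**Proposition 2.** *Let $1\le\Lambda\le n$ and fix $C'>0$. With constants also depending on $C'$, Theorem 1(a) holds for all strictly positive circuits that satisfy, in place of conformance,*

$$\Big|\ln\frac{P(k\mid\mathbf x)}{P(c\mid\mathbf x)}-\big(\ell_k(\mathbf x)-\ell_c(\mathbf x)\big)\Big|\le C'\Lambda\qquad\text{for all }\mathbf x,c,k.$$

*Proof.* Appendix A.4 uses conformance only in (9). The weaker assumption adds $C'\Lambda$ to that bound, so $L$ remains $O(\Lambda)$. ∎

Agreement on average is a different matter.

**Proposition 3.** *For every $K$-class logistic regression, some circuit of size $\tilde O(n)$ is within total variation distance $\varepsilon$ of the joint distribution $U(\mathbf x)\mathcal F_c(\mathbf x)$.*

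*Proof.* Use the construction of Section 4 with $B=1$ and grid step $\lambda^{-2}\sigma_k\sqrt m$. Every rounding point now has $\tilde O(1)$ values, and the overflow bound is unchanged. The error $\hat z_k-z_k$ has mean zero and variance $O(\sigma_k^2/\lambda^3)$. So (7) still holds, with Chebyshev's inequality in place of (6). Take $P(\mathbf x,c)\propto U(\mathbf x)\mathbb E[V\mid\mathbf x]$, where $V$ is built for class $c$. ∎

Thus the cost in Theorem 1 comes from having to follow the classifier on every input, including those where it is extremely confident.

## 6 Related Work

One line of work studies expected predictions when the feature distribution is given. Khosravi et al. (2019b) identify tractable pairs of circuits for regression and prove hardness for classification. Van den Broeck et al. (2021) show that the expectation of logistic regression is #P-hard under the uniform distribution. Vergari et al. (2021) prove hardness of taking quotients of circuits, and note the factorization of exponentials that we use in (3). These results concern exact computation. They do not bound the size of a conformant model that is free to approximate the features, and we know of no earlier bounds of that kind.

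A second line proves size lower bounds by splitting a circuit into products over two sets of variables (Martens and Medabalimi, 2014; Bova et al., 2016). This method gives bounds for exactly representing a linear constraint with large weights (de Colnet, 2020). It also gives bounds for approximation by deterministic circuits (de Colnet and Mengel, 2020; Leland and Choi, 2025). Our lower bound allows nondeterministic circuits, small weights and error close to 1. It cuts a computation into many parts by naming a few gates, an idea familiar from branching programs (Borodin et al., 1993). The additional ingredients are the martingale control of $M(g)$ and the count at two scales.

Our construction builds on approximate counting. Halfspaces have one-sided approximations by small branching programs, whose products have size $n^{O(K)}$ (Meka and Zuckerman, 2010; Gopalan et al., 2010). Randomized rounding for knapsack counting is due to Dyer (2003), and rounding at several levels of a merge tree appears in Feng and Jin (2025). Separating the large weights follows Servedio (2007). Conformance additionally calls for the exponential moment bound (6), and this leads to the three regimes.

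## 7 Conclusion & Future Work

We showed that richer tractable models can repair the feature distribution of conformant learning on uniform data, at a worst-case cost of a factor $R$ per class.

Several questions remain open. Our bounds differ by a factor $\tilde O(n^2)$. As a result, the general lower bound is superlinear only from five classes on, or six for weights in $[-1,1]$, and it says nothing for two classes. It concerns the fit of the feature distribution, and does not by itself imply poor classification accuracy under missing features. We also leave open circuits with negative parameters, and upper bounds for other feature distributions.

## A Proofs

### A.1 Proof of Proposition 1

Let $z=\sum_ix_i$ and let the mixture have $N$ components. Conformance gives $P(\mathbf x)=P(\mathbf x,0)(1+e^z)$. Absorbing $e^{z/2}$ into the components,

$$P(\mathbf x)=\cosh(z/2)\sum_{j\le N}\pi_j\frac{Q_j(\mathbf x)}{Z_j},\qquad Z_j=\mathbb E_{Q_j}\cosh(z/2),$$

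where the $Q_j$ are product distributions and $\sum_j\pi_j=1$.

Fix a component, and let $p_i\le1/2$ be the probability of the rarer value of feature $i$. Then

$$Z_j\ge\sqrt{\mathbb Ee^{z/2}\,\mathbb Ee^{-z/2}}=\prod_i\sqrt{1+2(\cosh1-1)p_i(1-p_i)}\ge e^{\sum_ip_i/5}.$$

For $0<\eta\le1/2$ and $p\le1/2$, the mean value theorem gives $p^{1-\eta}+(1-p)^{1-\eta}\le1+C\eta p^{1/4}$ for an absolute constant $C$. Hence

$$\sum_{\mathbf x}(Q_j(\mathbf x)/Z_j)^{1-\eta}\le\exp\sum_i\big(C\eta p_i^{1/4}-p_i/10\big)\le e^{O(\eta^{4/3}n)}.$$

By assumption $\sum_{\mathbf x}\min\{P,U\}\ge\varepsilon$. Inputs with $|z|>\sqrt{2n/\varepsilon}$ contribute at most $\varepsilon/2$. On the others, use $\min\{P,U\}\le U^\eta P^{1-\eta}$, subadditivity of $y^{1-\eta}$, and $\sum_j\pi_j^{1-\eta}\le N^\eta$. This yields

$$\varepsilon/2\le(N2^{-n})^\eta\,e^{O(\sqrt n+\eta^{4/3}n)}.$$

Take $\eta=n^{-3/8}$. ∎

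### A.2 Proof of Lemma 1

Let $j_0=\lceil\log_{4/3}|\Gamma|\rceil=O(\lambda)$. Suppose each $J\subseteq[n]$ with $|J|\le j_0$ is assigned a set $B_J\subseteq\Gamma$ that depends only on $(\mathbf a_i)_{i\in J}$. A binomial variable exceeds $y$ with probability at most $2^{-y}$ when $y$ is at least six times its mean. There are $2^{O(\lambda^2)}$ sets $J$. So with probability $1-o(1)$, all of them satisfy

$$\#\{i\notin J:\mathbf a_i\in B_J\}\le6n|B_J|/|\Gamma|+\lambda^3.\tag{8}$$

We use (8) for two assignments, neither of which depends on $S$.

**Coarse scale.** For $|J|<d$, let $B_J$ be the grid points in the span of $(\mathbf a_i)_{i\in J}$. Then $|B_J|\le|\Gamma|/(2n+1)$. By (8), any proper subspace contains at most $\lambda^3+d+3$ of the vectors.

From $S$, repeatedly remove $d$ vectors of largest absolute determinant, $\lfloor m/2d\rfloor$ times. At least $m/2$ vectors remain throughout, so the determinants are nonzero. They are nonincreasing and lie in $[n^{-d},d!]$. Hence there is a run of $\Omega(m/\lambda)$ consecutive bases whose determinants agree within a factor of two. Let $S'$ be the indices in this run, and let $S_0$ be the indices never removed.

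Let $\Phi$ be the linear map that sends the first basis of the run to the standard basis. By maximality and Cramer's rule, $\|\Phi\mathbf a_i\|\le1$ for all $i\in S'\cup S_0$. The image of each basis in the run has absolute determinant at least $1/2$, so its least singular value is $\Omega(1)$.

Esseen's inequality (Tao and Vu, 2006, Lemma 7.17) states that a random vector $Y\in\mathbb R^d$ lies in any cube of radius 1 with probability at most $C_d\int_{\|\theta\|\le1/d}|\mathbb Ee^{\mathrm i\theta\cdot Y}|\,d\theta$. As in Halász (1977), we apply it using the disjoint bases. For $Y=\Phi A_{S'}$, the integrand is

$$\prod_{i\in S'}|\cos(\theta\cdot\Phi\mathbf a_i)|\le\exp\big(-\Omega(m/\lambda)\|\theta\|_2^2\big).$$

So $\Phi A_{S'}$ lies in any cube of radius $2j_0$ with probability $\tilde O(m^{-d/2})$.

**Fine scale.** Let $\nu_J$ be the law of $A_J$ under $U$, and let $\kappa_J=\sum_{\mathbf v}\nu_J(\mathbf v)^2$. For $i\notin J$,

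$$\kappa_{J\cup\{i\}}=\tfrac12\kappa_J+\tfrac12\sum_{\mathbf v}\nu_J(\mathbf v)\nu_J(\mathbf v+2\mathbf a_i).$$

Let $B_J$ be the set of $\mathbf a\in\Gamma$ with $\sum_{\mathbf v}\nu_J(\mathbf v)\nu_J(\mathbf v+2\mathbf a)>\kappa_J/2$. These sums total at most 1 over all $\mathbf a$, so $|B_J|\le2/\kappa_J$. Adding a vector outside $B_J$ multiplies $\kappa_J$ by at most $3/4$.

Split $S_0$ into two parts, each of size at least $m/5$. In a part of size $m'$, start with $J=\emptyset$. As long as $\kappa_J>48n/(m'|\Gamma|)$, (8) excludes at most $m'/4+\lambda^3$ indices, so we can add one whose vector is outside $B_J$. This process ends within $j_0$ steps. Let $J^*$ be the union of the two resulting sets. By Cauchy–Schwarz, every value of $A_{J^*}$ has probability $O(n^{1-d}/m)$. Moreover, $\|\Phi A_{J^*}\|\le2j_0$ always.

**Both scales.** For $A_{S'}+A_{J^*}$ to take a given value, $\Phi A_{S'}$ must lie in a given cube of radius $2j_0$, and then $A_{J^*}$ must take one specified value. This has probability $\tilde O(n^{1-d}m^{-1-d/2})$. Adding the other independent terms of $A_S$ cannot increase the largest point probability. Finally, a cube of radius $\delta\ge1/n$ contains at most $(3\delta n)^d$ points of $\frac1n\mathbb Z^d$. ∎

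### A.3 Proof of Lemma 2

Put $h_j=1-\mathbb E[e^{u_j/2}\mid\text{past}]\in[0,1)$ and $\xi_j=e^{u_j/2}-1+h_j$. The $\xi_j$ are martingale differences with conditional variance $1-(1-h_j)^2\le2h_j$. Also $v_j=2\xi_j-u_j\ge0$, because $e^y-1\ge y$.

Since $(1-h)e^h\le1$, we have $\mathbb E\exp\sum_j(u_j/2+h_j)\le1$. So with probability at least $1-\eta/2$,

$$\sum_jh_j\le-u([N])/2+\ln(2/\eta).$$

Put $L'=L/2+\ln(2/\eta)$ and $\xi'_j=\xi_j\mathbf 1[h_1+\dots+h_j\le L']$. The indicator depends only on the past. Thus the $\xi'_j$ are martingale differences, and $\sum_j\mathbb E(\xi_j')^2\le2L'$.

We now use the dyadic argument of Rademacher and Menshov, padding with zeros to a power of two. Each index lies in $O(\log N)$ dyadic intervals. By orthogonality and Markov's inequality, with probability at least $1-\eta/2$,

$$\sum_{J\text{ dyadic}}\xi'(J)^2=O_\eta(L\log N).$$

Suppose both events occur and $u([N])\ge-L$. Then $\xi'=\xi$. Any $r$ disjoint intervals split into $O(r\log N)$ distinct dyadic intervals, so Cauchy–Schwarz gives $\sum_i|\xi(I_i)|=O_\eta(\sqrt{rL}\log N)$. In particular,

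$$v([N])=2\xi([N])-u([N])\le L+O_\eta(\sqrt L\log N).$$

The claim follows from $\sum_i|u(I_i)|\le2\sum_i|\xi(I_i)|+v([N])$. ∎

### A.4 Proof of Theorem 1(a)

We may assume $\Lambda\le n$, since $R$ is constant beyond that point. We may also assume $R^d>n$, since otherwise there is nothing to prove. Thus $n^{1/d}\le R\le\min\{\Lambda,n^{2/3}\}$.

Fix vectors satisfying Lemma 1 and take the classifier (1). Suppose that a conformant circuit with $\mathrm{TV}(P(\mathbf X),U)\le1-\varepsilon$ has size

$$s\le R^d/(n\lambda^{C_2}),$$

where $C_2$ is a large constant, chosen last. In particular $s\le n^d$.

**Restricting to one class.** Put $\varepsilon_0=\varepsilon/K$. Some class $c$ has $\sum_{\mathbf x}\min\{P(\mathbf x,c),U(\mathbf x)\}\ge\varepsilon_0$. Hence $P(c)\ge\varepsilon_0$, and $G=P(\cdot\mid c)$ satisfies $\sum_{\mathbf x}\min\{G,U\}\ge\varepsilon_0$. Fixing the class variable gives a circuit for $G$ with at most $s$ gates.

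Change coordinates so that $\mathbf z=(\ell_k-\ell_c)_{k\ne c}=\beta A_{[n]}$. This linear map and its inverse each expand $\|\cdot\|$ by at most 2. So Lemma 1 remains valid, and now $\|\mathbf a_i\|\le2$. Define trees, estimates and pieces for $G$ as in Section 3. By conformance,

$$\beta M(\text{root})_k=\ln\mathbb E_Ge^{z_k}=\ln\frac{P(k)}{P(c)}\le\ln\frac1{\varepsilon_0}.\tag{9}$$

**Many inputs have a faithful tree.** For $1\le r\le n$, let

$$\delta(r)=\lambda^2\sqrt{\frac{n}{r\min\{r,\Lambda\}}}\ \ge\ \frac1n.$$

Call a tree *faithful* if, for every such $r$ and every set $Z$ of at most $3r$ visited gates, the errors of the pieces total at most $r\delta(r)$.

Call $\mathbf x$ *typical* if $z_k(\mathbf x)\ge-C_0\Lambda$ for all $k$. For a suitable constant $C_0$, Chebyshev's inequality shows that the other inputs have $U$-measure at most $\varepsilon_0/4$. If the sample is typical, (2) and (9) give $\sum_ju_{j,k}\ge-L$ for all $k$, with $L=O(\Lambda)$.

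Apply Lemma 2 to each coordinate, with $\eta=\varepsilon_0/(4d)$ and the sequence padded with zeros to length $s$. By (2), the pieces of $Z$ correspond to disjoint index sets that consist of at most $2|Z|$ intervals in all. So the conclusion of the lemma bounds their total error by

$$O\big((\Lambda+\lambda\sqrt{r\Lambda})/\beta\big)\le r\delta(r).$$

Hence the probability of a typical sample with an unfaithful tree is at most $\varepsilon_0/4$.

Let $X^*$ be the set of inputs produced by at least one faithful tree. Bound $\min\{G,U\}$ by $U$ on $X^*$ and on the atypical inputs, and by $G$ elsewhere. This gives

$$U(X^*)\ge\varepsilon_0/2.\tag{10}$$

We will contradict (10) by showing that $U(X^*)=o(1)$.

**Few inputs match a fixed description.** Fix disjoint sets $S_1,\dots,S_q$, each of size at least $m\ge\lambda^4$, vectors $\mathbf y_j$, and $\delta\ge1/n$. Then

$$U\Big(\sum_j\|A_{S_j}-\mathbf y_j\|\le q\delta\Big)\le\Big[\tilde O\Big(\frac nm\Big(\frac\delta{\sqrt m}\Big)^d\Big)\Big]^q.\tag{11}$$

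Indeed, on this event the $j$-th error is at most $k_j\delta$, for some positive integers with $\sum_jk_j\le2q$. There are at most $4^q$ such sequences, and each has $\prod_jk_j\le2^q$. Now apply Lemma 1 and independence.

Set

$$b=\lambda^4,\qquad\tau=\lceil n/R\rceil,\qquad T=\lambda^6\tau<n.$$

Skipping the sum gates of a tree leaves a binary tree with $n$ leaves. The *size* of a node is the size of its scope. Let $N(m)$ count the nodes whose two children both have size at least $m$. The *scales* are the numbers $b,2b,4b,\dots$ below $T$, and there are at most $\lambda$ of them. We divide the faithful trees into three cases.

**Case 1: $N(m)\ge n/(4m\lambda)$ at some scale.** There are $N(m)+1$ minimal nodes of size at least $m$. Call them *buds*. Working upward, mark a node whenever each of its two subtrees contains an unused bud, and declare those two buds used. By induction, a processed subtree has at most one unused bud, and none if its root is marked. The number $r$ of marks therefore satisfies $n/(8m\lambda)\le r\le n/m$. In particular $r=\tilde\Omega(R)$.

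Let $Z$ consist of the marked gates and their inputs. The piece of each of the $2r$ inputs contains a bud, so it has at least $m$ features. The unordered set of marked gates determines these pieces and their estimates, because ancestry can be read from scopes. Also $\delta(r)/\sqrt m=\tilde O(R^{-1/2})$. By (11), the inputs arising in this case, for given $m$ and $r$, have $U$-measure at most

$$\binom sr\big[\tilde O(rR^{-d/2})\big]^{2r}\le\big[\tilde O(sr/R^d)\big]^r\le2^{-r}.$$

**Paths in the remaining trees.** Suppose Case 1 fails. At each internal node call a larger child *heavy* and the other *light*. The light subtrees with sizes in $[b,T)$ contain at most $\sum_m2mN(m)\le n/2$ features, where the sum is over scales.

Call a maximal path of heavy edges *long* if its top has size at least $T$. There are at most $n/T$ long paths, since their lowest nodes of size at least $T$ have disjoint scopes. The *length* of a heavy edge is the size of the light subtree attached at its upper end. The edge is *short* if its length is below $b$.

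A feature outside all light subtrees with sizes in $[b,T)$ either ends a long path or lies in the light subtree of a short edge on one. So the short edges on long paths have total length at least $n/2-n/T$. They form at most $N(b)+n/T=O(n/(b\lambda))$ maximal runs. Cut each run into consecutive *segments* with lengths in $[b,2b)$, discarding a remainder of length below $b$. The number $q$ of segments satisfies $n/(5b)\le q\le n/b$, and there are $O(q/\lambda)$ runs.

Define a distance between arbitrary gates of the circuit by

$$\operatorname{dist}(g,h)=|S(g)\,\triangle\,S(h)|+\|M(g)-M(h)\|.$$

Put $\rho=7b$ and $t=\Lambda^{d/2}/(n\lambda^{C_1})$, where the constant $C_1$ is chosen in Case 2. A gate is *crowded* if at least $t$ gates, itself included, lie within distance $\rho$ of it.

**Case 2: fewer than $q/\lambda$ segments have a crowded top.** Some gate is uncrowded, so $t>1$. Let $Z$ be the set of segment endpoints. Each segment is the piece of its top, and the errors total at most $q\delta(q)$. Since $\delta(q)=\tilde O(\Lambda^{-1/2})\le1/\lambda$, at most $q/\lambda$ segments have error above 1. The endpoints of any other segment are within distance $2b+4b+1\le\rho$ of each other.

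List the segments run by run, from top to bottom. Call a segment *cheap* if it is not first in its run, its top is uncrowded, and its error is at most 1. The top of a cheap segment is the bottom of the previous one, and there are then fewer than $t$ choices for its own bottom. Each of the other $O(q/\lambda)$ segments has at most $s^2$ choices of endpoints. So the number of possible lists is at most

$$2^q\,t^q\,s^{O(q/\lambda)}=[O(t)]^q.$$

By (11), the inputs arising in this case, for given $q$, have $U$-measure at most $[\tilde O(tn\Lambda^{-d/2})]^q$. Choose $C_1$ so that this is at most $2^{-q}$.

**Case 3: at least $q/\lambda$ segments have a crowded top.** Go up each long path and mark the top of every $\tau$-th such segment. Let $Z$ be the set of marks. Their number is

$$r\ge\frac q{\lambda\tau}-\frac nT=\tilde\Omega(R).$$

Light subtrees of short edges contain no marks. So each piece contains $\tau$ segments and has at least $\tau$ features. Thus $r\le n/\tau\le R$, and $\delta(r)=\tilde O(\sqrt{\tau/R})$.

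Independently of the tree, fix a maximal set $\mathcal N$ of crowded gates at pairwise distances above $2\rho$. Their balls of radius $\rho$ are disjoint, so $|\mathcal N|\le s/t$. Assign to each crowded gate $g$ a gate $\phi(g)\in\mathcal N$ within distance $2\rho$.

Consider distinct marks $g$ and $h$. If $g$ is not below $h$, then $S(g)\setminus S(h)$ contains the piece of $g$. Since $\tau>8\rho$, it follows that $g$ is below $h$ exactly when $|S(\phi(g))\setminus S(\phi(h))|\le4\rho$. So $\phi$ is injective on $Z$, and the unordered set $\phi(Z)$ determines the ancestry among the marks.

For each set $\phi(Z)$ that occurs, fix one reference tree that produces it. In any other faithful tree with the same set, each mark $g$ is within distance $4\rho$ of the corresponding reference mark $g'$. For every input, $\|E(g)-E(g')\|\le2\operatorname{dist}(g,g')$, and each mark enters the errors of at most two pieces. So on the input of that other tree, the $r$ reference pieces have total error at most $r(\delta(r)+16\rho)$.

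By (11), the inputs arising in this case, for given $r$, have $U$-measure at most

$$\binom{|\mathcal N|}r\big[\tilde O\big(R\min\{R,\tau\}^{-d/2}\big)\big]^r\le\Big[\tilde O\Big(\frac{sn}{(\Lambda\min\{R,\tau\})^{d/2}}\Big)\Big]^r.$$

The definition of $R$ gives $\Lambda R\ge R^2$ and $\Lambda\tau\ge n\Lambda/R\ge R^2$. So the bound is at most $[\tilde O(sn/R^d)]^r\le2^{-r}$, once $C_2$ is large enough.

**Conclusion.** In all three cases the exponent $r$ or $q$ is $n^{\Omega(1)}$. There are $O(n\lambda)$ parameter values to sum over. Hence $U(X^*)=o(1)$, contradicting (10). ∎
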